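# The Excursion Bootstrap for Ergodic Chains without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the bootstrap which resamples the excursions of a chain between returns of its initial string needs the chain to lose memory. For most lengths of the string it does not. Take any ergodic chain on a finite alphabet, any nondegenerate observable satisfying the Maxwell–Woodroofe condition, and any nondecreasing divergent number of blocks. Then the bootstrap is consistent along a set of lengths of density one. We show by examples that this density statement is optimal, and that the condition on the observable cannot be replaced by the invariance principle.

## 1. Introduction.

This paper studies the bootstrap of Collet, Duarte and Galves (2005) for chains which are only assumed to be ergodic. The procedure cuts the sample at the returns of its initial string of length $k$ and resamples the first $m$ pieces. Its authors obtained a bootstrap Central Limit Theorem when the dependence on the past decays exponentially, at a large enough rate, and $m=[e^{\alpha k}]$ with $\alpha$ in a suitable interval. Their argument makes the pieces independent by coupling the chain with a Markov chain. We ask whether the procedure itself needs any loss of memory.

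There are reasons to expect that it does. The cut points are chosen by the data. Without mixing they may come in tight clusters, and a single piece may fill almost the whole sample. Our main result is that the bootstrap is nevertheless consistent for all $k$ outside a set of density zero, however fast $m$ grows. If $\alpha$ is drawn at random, no length has to be discarded.

The idea is that clustering has a cost in entropy. By Kac's lemma, the expected logarithm of the average spacing between returns is at most the entropy of the string. Each new symbol thins out the returns, and this alone uses up almost all of that allowance. Irregular spacing at the scale of $m$ returns uses up more, so it can occur only for few values of $k$. Once the returns are regular, the length of the sample can be predicted from the past and martingale methods apply.

Resampling of excursions is well understood when the chain regenerates, or can be made to by splitting. See Athreya and Fuh (1992), Bertail and Clémençon (2006), Fernández (2024) and Choi and Ciolek (2025). In the block methods of Carlstein (1986), Künsch (1989) and Politis and Romano (1994) the cut points do not depend on the data, so our difficulty does not arise. Radulović (1996) treats the moving block method under minimal conditions for strongly mixing sequences. We know of no consistency result for excursions which assumes neither mixing nor regeneration.

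Return times of long strings are described under strong mixing by Abadi and Saussol (2011). Without mixing, Ornstein and Weiss (1993) found their exponential growth rate. The work closest to ours is that of Downarowicz and Lacroix (2011). They proved that in positive entropy the occurrences of a typical string cannot repel each other, and that generically they cluster strongly along a set of lengths of upper density one. We borrow from them the view of a longer string as a thinning of a shorter one, and the device of sparse markers used in our examples. Bounding the number of bad scales by entropy is familiar in fractal geometry, see Hochman (2014). Our martingale estimates adapt methods of Peligrad and Utev (2005), Gordin and Peligrad (2011) and Cuny and Merlevède (2014).

Section 2 contains the definitions and the statements, and Section 3 four lemmas. The regularity of the return times is proved in Section 4 and the bootstrap theorem in Section 5. The examples are constructed in Section 6.

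## 2. Notation, definitions and statement of the results.

Let $(X_n)_{n\in\mathbb Z}$ be a stationary chain on a finite alphabet $A$. Write $\theta$ for the shift, $X_a^b=(X_a,\dots,X_b)$ and $\mathcal F_n=\sigma(X_l,\,l\le n)$. The symbol $\log$ denotes the logarithm in base 2. Let $h_k$ be the entropy of $X_1^k$ and $h=\lim h_k/k$. For $f:A\to\mathbb R$ put $\mu=\mathbb Ef(X_0)$ and $S_n=\sum_{l=1}^n(f(X_l)-\mu)$. Our hypotheses are the following.

**H₁** The chain is ergodic.

**H₂** $\displaystyle\sum_{j\ge0}2^{-j/2}\,\|\mathbb E(S_{2^j}\mid\mathcal F_0)\|_2<\infty$.

**H₃** $\displaystyle\sigma^2=\lim_{n\to\infty}\mathbb E(S_n^2)/n>0$.

Hypothesis H₂ is the dyadic form of the condition of Maxwell and Woodroofe (2000), and it implies that the limit in H₃ exists. It holds for exponentially $\varphi$-mixing chains, but it does not imply mixing. For example, let $X_n=\zeta_nY_n$, where $Y$ is any stationary ergodic process with finitely many positive values and the $\zeta_n$ are independent fair signs, independent of $Y$. Then H₁–H₃ hold with $f(x)=x$.

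Hypotheses H₂ and H₃ force $h>0$. Indeed, if $h=0$ then $S_n$ is $\mathcal F_0$-measurable, and the terms of the series in H₂ tend to $\sigma$.

Let
$$\cdots<R_{-1}(k)<R_0(k)=0<R_1(k)<\cdots$$
be the integers $n$ such that $X_{n+1}^{n+k}=X_1^k$, and let $D_i=R_i-R_{i-1}$. We omit $k$ when it is clear. Given the number of blocks $m$, define
$$\hat\mu=\frac1{R_m}\sum_{n=1}^{R_m}f(X_n),\qquad \hat Z_i=\sum_{n=R_{i-1}+1}^{R_i}\big(f(X_n)-\hat\mu\big),\qquad V^2=\sum_{i=1}^m\hat Z_i^2 .$$
Let $I_1,\dots,I_m$ be independent, uniform on $\{1,\dots,m\}$ and independent of the chain. Let $\mathbb P^*$ denote probability given the chain. Set
$$T=\frac{R_m(\hat\mu-\mu)}V,\qquad T^*=\frac1V\sum_{l=1}^m\hat Z_{I_l},$$
with $T=T^*=+\infty$ if $V=0$. The variable $T^*$ is the normalized bootstrap mean of Collet, Duarte and Galves, and $T$ is the quantity whose law it should reproduce. With $\Phi$ the standard normal distribution function, we measure the error by
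$$\Delta(k,m)=\mathbb E\sup_x|\mathbb P^*(T^*\le x)-\Phi(x)|+\sup_x|\mathbb P(T\le x)-\Phi(x)|+\mathbb E\min\Big(\Big|\frac{V^2}{R_m}-\sigma^2\Big|,1\Big).$$
When $\Delta\to0$, the bootstrap law is consistent in probability and bootstrap confidence intervals have the right asymptotic level. We make no claim of almost sure convergence.

**Theorem 2.1.** *Assume H₁, H₂ and H₃.*

*(a) For every nondecreasing sequence of positive integers $m_k\to\infty$ there is a set $\mathcal K\subset\mathbb N$ of density one such that $\Delta(k,m_k)\to0$ along $\mathcal K$.*

*(b) For every $\alpha_0>0$ we have $\int_0^{\alpha_0}\Delta(k,[e^{\alpha k}])\,d\alpha\to0$ as $k\to\infty$.*

Part (a) covers $m_k=[e^{\alpha k}]$ for every $\alpha>0$. Part (b) says that the procedure is consistent along all $k$ if $\alpha$ is drawn, independently of the chain, from a law with a density.

The proof rests on a property of return times which involves no observable. Put
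$$\Lambda(k,m)=\max_{|n|\le m}\Big|\frac{R_n(k)}{R_m(k)}-\frac nm\Big| .$$

**Theorem 2.2.** *For every ergodic chain with $h>0$, statements (a) and (b) of Theorem 2.1 hold with $\Delta(k,m)$ replaced by $\mathbb E\min(\Lambda(k,m),1)$.*

Nothing better than density zero can be said about the exceptional lengths, even for martingale differences.

**Theorem 2.3.** *Let $m_k\to\infty$ be nondecreasing and let $\rho_K\to0$. There are an ergodic chain, an observable $f$ and a set $\mathcal B\subset\mathbb N$ with the following properties.*

- *The variable $f(X_n)$ is a fair sign independent of $\mathcal F_{n-1}$.*
- *We have $|\mathcal B\cap[1,K]|\ge\rho_KK$ for infinitely many $K$.*
- *For $m=m_k$ and every $x$, $\liminf_{k\in\mathcal B}\mathbb P(|T|>x)\ge1/64$.*

Finally, H₂ cannot be replaced by any condition on the law of the sequence $(f(X_n))$ alone which allows independent fair signs.

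**Theorem 2.4.** *Let $\alpha>0$ and $m=[e^{\alpha k}]$. There are an ergodic chain and an observable such that the $f(X_n)$ are independent fair signs, so that $\sigma^2=1$, and yet $\mathbb P(V^2/R_m>1.1)\to1$ along a set of $k$ of positive upper density.*

## 3. Preliminary results

Throughout this section the chain is ergodic. The first return map to a cylinder preserves the conditional measure on it. Hence, given $X_1^k=w$, the sequence $(\theta^{R_i}X)_{i\in\mathbb Z}$ is stationary, and so is $(D_i)$. By Kac's lemma the conditional mean of $D_i$ is $1/\mathbb P(X_1^k=w)$.

For $i\ge0$ define
$$y(k,i)=\frac{R_{2^i}-|R_{-2^i}|}{R_{2^i}+|R_{-2^i}|},\qquad \gamma(k,i)=\mathbb E\big(y(k,i)^2\big),$$
$$q^\pm(k,i)=\frac{R_{\pm2^i}}{R_{\pm2^{i+1}}},\qquad a(k,i)=\mathbb E\log R_{2^i}-i=\mathbb E\log|R_{-2^i}|-i .$$
Thus $\gamma(k,i)$ measures the imbalance between two adjacent groups of $2^i$ excursions.

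**Lemma 3.1.** *There is a bounded function $\psi$ on $(0,1]$ such that $\psi(q)\le\min(3,-\log q)$ and*
$$\tfrac12\,\mathbb E\big[\psi(q^+(k,i))+\psi(q^-(k,i))\big]\ge1+\gamma(k,i)/3. \tag{3.1}$$
*Moreover $0\le a(k,i)\le h_k$ and*
$$a(k,i+1)-a(k,i)\ge\gamma(k,i)/3. \tag{3.2}$$

**Proof.** With $z=1-2q$, put $\psi(q)=1+(z+z^2/4)/\ln2$. The bounds on $\psi$ follow from the inequality $-\ln(1-z)\ge z+z^2/4$ on $[-1,1)$. By stationarity of $(D_i)$, the variable $1-2q^\pm$ has the law of $\pm y$. So the left side of (3.1) equals $1+\gamma/(4\ln2)$, which proves (3.1).

Since $R_{2^i}\ge2^i$ we have $a\ge0$. Jensen's inequality given $X_1^k$ and Kac's lemma give $a\le h_k$. Finally $a(k,i+1)-a(k,i)=-\frac12\mathbb E(\log q^++\log q^-)-1$, so (3.2) follows from (3.1). ∎

**Lemma 3.2.** *Let $0<\epsilon\le1/4$. There are an integer $s\ge1$ and a constant $C$, depending only on $\epsilon$, and events $\mathcal E(k,i)$ with $\mathbb P(\mathcal E(k,i)^c)\le C\gamma(k,i)$, such that on $\mathcal E(k,i)$*
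$$|R_n-n\lambda|\le\epsilon\,2^{i+s}\lambda\quad\text{for all }|n|\le2^{i+s+2},\qquad\text{where }\lambda=2^{-i}R_{2^i}. \tag{3.3}$$
*Consequently, for $m\ge2^s$,*
$$\mathbb P(\Lambda(k,m)>3\epsilon)\le C\,\gamma(k,[\log m]-s). \tag{3.4}$$

**Proof.** Take $2^{-s}\le\epsilon/2$. Divide the excursions between $R_{-2^{i+s+2}}$ and $R_{2^{i+s+2}}$ into $2^{s+3}$ consecutive groups of $2^i$ excursions. Let $\mathcal E(k,i)$ be the event that the lengths of any two adjacent groups have ratio at most $1+\eta$. Here $\eta=\eta(\epsilon)$ is so small that on this event all the lengths lie between $(1-\epsilon/8)2^i\lambda$ and $(1+\epsilon/8)2^i\lambda$. Stationarity and Chebyshev's inequality give the bound on its complement.

When $2^i$ divides $n$, inequality (3.3) holds with $\epsilon/2$ in place of $\epsilon$. For other $n$ it follows by monotonicity.

If $i=[\log m]-s$, then (3.3) gives $|R_n-n\lambda|\le\epsilon m\lambda$ for $|n|\le m$. Hence $\Lambda\le2\epsilon/(1-\epsilon)\le3\epsilon$. ∎

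Let $\pi_{k,j}$ be the conditional probability of the observed string $X_{k+1}^{k+j}$ given $X_1^k$. Let $\Sigma_j$ be minus the logarithm of the conditional probability of the observed string $X_1^j$ given $\mathcal F_0$. By stationarity and martingale convergence,
$$-\log\pi_{k,j}\xrightarrow{\ \mathcal D\ }\Sigma_j\qquad(k\to\infty). \tag{3.5}$$
The variables $\Sigma_j$ are the partial sums of a nonnegative stationary ergodic sequence with mean $h$. Hence $\Sigma_j/j\to h$ almost surely.

Every return of $X_1^{k+j}$ is a return of $X_1^k$. The next lemma says that this thinning obeys a law of large numbers.

**Lemma 3.3.** *Fix $j\ge1$ and let $M=M_k\to\infty$. Define positive integers $n^\pm$ by $R_{\pm M}(k+j)=R_{\pm n^\pm}(k)$. Then $\pi_{k,j}\,n^\pm/M\to1$ in probability as $k\to\infty$.*

**Proof.** Let $W_i$ be the string of $j$ symbols following the occurrence of $X_1^k$ at $R_i=R_i(k)$. Fix $v\in A^j$ and put
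$$p=\mathbb P(W_0=v\mid X_1^k),\qquad p_i=\mathbb P(W_i=v\mid\mathcal F_{R_i+k})=p_0\circ\theta^{R_i}\quad(i\ge0).$$
The string $W_i$ is $\mathcal F_{R_{i+j}+k}$-measurable. So, given $X_1^k$, the variables $\mathbf 1\{W_i=v\}-p_i$ are orthogonal at lags at least $j$. Also the variables $p_i-p$ are identically distributed given $X_1^k$. For any integer $N\ge M/2$ which is a function of $X_1^k$ we therefore have
$$\mathbb E\Big|\frac1N\sum_{i=1}^N\mathbf 1\{W_i=v\}-p\Big|\le\Big(\frac{4j}M\Big)^{1/2}+\mathbb E|p_0-p| .$$
The last term equals $\mathbb E|\mathbb P(X_1^j=v\mid\mathcal F_0)-\mathbb P(X_1^j=v\mid X_{1-k}^0)|$, which tends to zero. By stationarity the same bound holds for the sum over $-N\le i\le-1$.

On $\{W_0=v\}$ we have $\pi_{k,j}=p$, and $R_i$ is a return of $X_1^{k+j}$ exactly when $W_i=v$. Let $\epsilon<1/2$, and on $\{p\ge\epsilon\}$ take $N=\lceil(1\pm\epsilon)M/p\rceil$. We obtain
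$$\limsup_k\mathbb P\big(|\pi_{k,j}n^\pm/M-1|>2\epsilon\big)\le\sup_k\mathbb P(\pi_{k,j}<\epsilon)\le\epsilon|A|^j .$$
Since $\epsilon$ is arbitrary, the lemma follows. ∎

The last lemma controls sums cut at arbitrary stopping times. On $L^2(\mathcal F_0)$ consider the Markov operator $Qg=\mathbb E(g\circ\theta\mid\mathcal F_0)$, and put $U_n=Q+\dots+Q^n$. Write
$$S_n(g)=\sum_{l=1}^ng\circ\theta^l,\qquad \|g\|_*=\|g\|_2+\sum_{j\ge0}2^{-j/2}\|U_{2^j}g\|_2 .$$
Peligrad and Utev (2005) proved that $\|S_n(g)\|_2\le C\sqrt n\,\|g\|_*$ with an absolute constant $C$. We use their dyadic decomposition, together with a maximal ergodic inequality at each level, as in Cuny and Merlevède (2014).

**Lemma 3.4.** *Let $N\ge1$ be an $\mathcal F_0$-measurable integer and let $0=\tau_0\le\tau_1\le\dots\le\tau_m\le2N$ be stopping times. Then, with an absolute constant $C$,*
$$\mathbb E\Big[\Big(\frac1N\sum_{i=1}^m\big(S_{\tau_i}(g)-S_{\tau_{i-1}}(g)\big)^2\Big)^{1/2}\Big]\le C\|g\|_* .$$

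**Proof.** Write $\mathbb E_0=\mathbb E(\cdot\mid\mathcal F_0)$. For a process $z$ define the conditional seminorm
$$\langle z\rangle=\Big(\mathbb E_0\sum_i\big(z(\tau_i)-z(\tau_{i-1})\big)^2\Big)^{1/2}.$$
For $\phi\in L^2$ let
$$\Gamma_j(\phi)=\sup_{l\ge1}\Big(\frac1l\sum_{0\le t<l}\mathbb E_0\big(\phi^2\circ\theta^{t2^j}\big)\Big)^{1/2}.$$
The summands equal $Q^{t2^j}\mathbb E_0(\phi^2)$. Hopf's maximal inequality for $Q^{2^j}$ gives $\mathbb P(\Gamma_j(\phi)>x)\le\|\phi\|_2^2/x^2$. Hence $\mathbb E\Gamma_j(\phi)\le2\|\phi\|_2$.

Put $u_j=U_{2^j}g$ and $P_j(n)=\sum_{0\le t<\lceil n/2^j\rceil}u_j\circ\theta^{t2^j}$. Let $J$ be the $\mathcal F_0$-measurable integer with $2N\le2^J<4N$. We decompose
$$S(g)=(S(g)-P_0)+\sum_{0\le j<J}(P_j-P_{j+1})+P_J .$$
The first term is a martingale, so its seminorm is at most $2^{J/2}\Gamma_0(g\circ\theta-Qg)$. The last term is constant on $[1,2^J]$, so $\langle P_J\rangle\le|u_J|\le2^{J/2}\sum_j2^{-j/2}|u_j|$.

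For the other terms let $v_j=u_j\circ\theta^{2^j}$ and $e_j=v_j-\mathbb E_0v_j$. Since $u_{j+1}=u_j+\mathbb E_0v_j$,
$$P_j(n)-P_{j+1}(n)=\sum_{0\le t<\lceil n/2^{j+1}\rceil}e_j\circ\theta^{t2^{j+1}}-B_j(n).$$
Here $B_j(n)=u_j\circ\theta^{c2^j}$ if $c=\lceil n/2^j\rceil$ is odd, and $B_j(n)=0$ otherwise.

The sum over $t$ is a martingale for the filtration $(\mathcal F_{l2^{j+1}})_l$, evaluated at $l=\lceil n/2^{j+1}\rceil$. The variables $\lceil\tau_i/2^{j+1}\rceil$ are stopping times for this filtration. So the seminorm of the sum is at most $2^{(J-j)/2}\Gamma_{j+1}(e_j)$.

The process $B_j$ is constant on the intervals $((c-1)2^j,c2^j]$. Each such interval is involved in at most two nonzero increments along $(\tau_i)$. Thus $\langle B_j\rangle\le2\cdot2^{(J-j)/2}\Gamma_{j+1}(v_j)$.

Adding these bounds gives $\langle S(g)\rangle\le2^{J/2}\Gamma$, where $\Gamma$ does not depend on $J$ and $\mathbb E\Gamma\le C\|g\|_*$. The conditional Jensen inequality concludes the proof. ∎

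## 4. Proof of Theorem 2.2

Fix a nondecreasing sequence of nonnegative integers $b_k\to\infty$. Our aim is to show that $\gamma(k,b_k)$ is small for most $k$. We first show that few scales are unbalanced in a long range above $b_k$.

Since $\Sigma_J/J\to h>0$, we can choose nonnegative integers $n_J$ such that
$$n_J/J\to h,\qquad \epsilon_J:=\mathbb P(\Sigma_J\le n_J+1)\to0 .$$
Let $\mathcal I_{k,J}=\{i:\ b_k\le i<b_{k+J}+n_J\}$.

**Lemma 4.1.** *As $J\to\infty$,*
$$\limsup_{K\to\infty}\frac1K\sum_{k\le K}\ \sum_{i\in\mathcal I_{k,J}}\gamma(k,i)=o(J).$$

**Proof.** Fix $J$ and write $b=b_{k+J}$. By (3.2),
$$a(k,b)-a(k,b_k)\ge\frac13\sum_{b_k\le i<b}\gamma(k,i). \tag{4.1}$$
Next,
$$a(k+J,b)-a(k,b)=\frac12\sum_\pm\mathbb E\log\frac{R_{\pm2^b}(k+J)}{R_{\pm2^b}(k)},$$
and both logarithms are nonnegative.

Apply Lemma 3.3 with $j=J$ and $M=2^b$, and let $\Omega_k$ be the event that $n^+,n^-\ge2^{b+n_J}$. By that lemma and (3.5), $\limsup_k\mathbb P(\Omega_k^c)\le\epsilon_J$. On $\Omega_k$ we have
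$$\log\frac{R_{\pm2^b}(k+J)}{R_{\pm2^b}(k)}\ \ge\ -\sum_{b\le i<b+n_J}\log q^\pm(k,i)\ \ge\sum_{b\le i<b+n_J}\psi(q^\pm(k,i)).$$
The last sum never exceeds $3n_J$. Therefore (3.1) gives
$$a(k+J,b)-a(k,b)\ge n_J+\frac13\sum_{b\le i<b+n_J}\gamma(k,i)-3n_J\,\mathbb P(\Omega_k^c). \tag{4.2}$$

Add (4.1) and (4.2) and sum over $k\le K$. The left sides are $a(k+J,b_{k+J})-a(k,b_k)$. They telescope, and by Lemma 3.1 their sum is at most $Jh_{K+J}$. The upper limit in the statement is thus at most $3(Jh-n_J+3n_J\epsilon_J)$, which is $o(J)$. ∎

We now pass from most scales to the prescribed one.

**Lemma 4.2.** *We have $\frac1K\sum_{k\le K}\gamma(k,b_k)\to0$.*

**Proof.** Fix $\epsilon\le1/4$ and take $s$, $C$ and $\mathcal E(k,i)$ from Lemma 3.2. Since $|y|\le1$, it suffices to show that $r_k=\mathbb P(|y(k,b_k)|>2\epsilon)$ tends to zero in Cesàro mean.

For $j\ge1$ define the random scale
$$i_j=b_{k+j}+[-\log\pi_{k,j}]-s .$$
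It is nondecreasing in $j$. With $M=2^{b_{k+j}}$ we have $2^{i_j+s}\le M/\pi_{k,j}<2^{i_j+s+1}$. Let $n^\pm$ be as in Lemma 3.3, and suppose that

1. $|\pi_{k,j}n^\pm/M-1|\le\epsilon$ for both signs;
2. $i_j\in\mathcal I_{k,J}$;
3. the event $\mathcal E(k,i_j)$ occurs.

By (3.3), both $|R_{\pm M}(k+j)|=|R_{\pm n^\pm}(k)|$ then lie between $(1-2\epsilon)\lambda M/\pi_{k,j}$ and $(1+2\epsilon)\lambda M/\pi_{k,j}$. Hence $|y(k+j,b_{k+j})|\le2\epsilon$. It follows that $\sum_{j\le J/2}r_{k+j}$ is at most the expected number of $j\le J/2$ for which one of the three conditions fails.

For fixed $j$, the probability that condition 1 fails tends to zero as $k\to\infty$, by Lemma 3.3.

Condition 2 holds if $s\le-\log\pi_{k,j}<n_J$. By (3.5), as $k\to\infty$ the expected number of its failures has upper limit at most
$$\sum_{j\le J/2}\big(\mathbb P(\Sigma_j\le s)+\mathbb P(\Sigma_j\ge n_J)\big)=o(J).$$

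For condition 3 fix an integer $\ell$. Among the indices $j$ with $i_{j+\ell}>i_j$, each value of $i_j$ is taken at most $\ell$ times. So the number of $j\le J/2$ for which condition 2 holds and condition 3 fails is at most
$$\ell\sum_{i\in\mathcal I_{k,J}}\mathbf 1_{\mathcal E(k,i)^c}+\#\{j\le J/2:\ i_{j+\ell}=i_j\}.$$
By Lemmas 3.2 and 4.1, the Cesàro upper limit of the expectation of the first term is $C\ell\,o(J)$. The equality $i_{j+\ell}=i_j$ implies $\pi_{k+j,\ell}=\pi_{k,j+\ell}/\pi_{k,j}>1/2$. By (3.5), the probability of this has upper limit at most $\mathbb P(\Sigma_\ell\le1)$.

Averaging over $k$, we get
$$[J/2]\,\limsup_K\frac1K\sum_{k\le K}r_k\le(1+C\ell)\,o(J)+\frac J2\,\mathbb P(\Sigma_\ell\le1).$$
Divide by $[J/2]$, let $J\to\infty$ and then $\ell\to\infty$. Since $h>0$, the right side tends to zero. ∎

We can now prove part (a). For each $\epsilon$, apply Lemma 4.2 to $b_k=\max([\log m_k]-s,0)$ and use (3.4). This shows that $\mathbb E\min(\Lambda(k,m_k),1)$ tends to zero in Cesàro mean. A nonnegative sequence with this property tends to zero along a set of density one.

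For part (b) we use the theorem of Ornstein and Weiss (1993): for an ergodic chain, $k^{-1}\log R_1(k)\to h$ almost surely. By Fatou's lemma $a(k,0)\ge hk-o(k)$. Lemma 3.1 then gives
$$\sum_{i\ge0}\gamma(k,i)\le3\big(h_k-a(k,0)\big)=o(k).$$
The set of $\alpha>0$ for which $[\log[e^{\alpha k}]]$ takes a given value has Lebesgue measure at most $(\ln2)/k$. By (3.4),
$$\int_0^\infty\mathbb P\big(\Lambda(k,[e^{\alpha k}])>3\epsilon\big)\,d\alpha\le\frac{\ln 2}k\Big(s+C\sum_{i\ge0}\gamma(k,i)\Big)\to0 .$$
This proves Theorem 2.2. ∎

## 5. Proof of Theorem 2.1.

Regularity of the return times is the only property of the cut points that remains to be used.

**Lemma 5.1.** *Assume H₁, H₂ and H₃. Along any sequence of pairs $(k,m)$ such that $k\to\infty$, $m\to\infty$ and $\Lambda(k,m)\to0$ in probability, we have $\Delta(k,m)\to0$.*

**Proof.** Shift time by $k$, so that the reference string is $X_{1-k}^0$. The $R_i$, $i\ge0$, become stopping times, and $N=|R_{-m}|$ becomes $\mathcal F_0$-measurable. The same string ends at every $R_i$, so the sum of $f-\mu$ over the $i$-th block equals $Z_i=S_{R_i}-S_{R_{i-1}}$.

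The assumption on $\Lambda$ gives the first two of the following limits in probability:
$$R_m/N\to1,\qquad \max_{1\le i\le m}D_i/N\to0,\qquad m/N\to0. \tag{5.1}$$
For the third, note that the chain is not periodic because $h>0$. So $\mathbb P(D_1(k)\le x)\to0$ for every $x$. By stationarity the proportion of $i\le m$ with $D_i\le x$ tends to zero in mean, whence $R_m/m\to\infty$.

We claim that
$$\frac{S_{R_m}}{\sqrt N}\xrightarrow{\ \mathcal D\ }\mathcal N(0,\sigma^2),\qquad \frac1N\sum_{i=1}^mZ_i^2\to\sigma^2,\qquad \frac1N\max_{1\le i\le m}Z_i^2\to0, \tag{5.2}$$
the last two limits being in probability.

Let $g=f(X_0)-\mu$. As in Gordin and Peligrad (2011), put $g_L=U_Lg/L$. The ergodic theorem gives $\|g_L\|_2\to0$, so $\|U_ng_L\|_2\to0$ for each $n$. Also $\|U_ng_L\|_2\le\|U_ng\|_2$. By H₂ and dominated convergence, $\|g_L\|_*\to0$.

We have $g-g_L=F-QF$ with the bounded function $F=L^{-1}\sum_{0\le t<l\le L}Q^tg$. Therefore
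$$S_n=M_n+\big(QF-(QF)\circ\theta^n\big)+S_n(g_L), \tag{5.3}$$
where $M$ is a martingale with bounded stationary increments $d_n=F\circ\theta^n-(QF)\circ\theta^{n-1}$. Let $\sigma_L=\|d_1\|_2$. The inequality of Peligrad and Utev gives $|\sigma_L-\sigma|\le C\|g_L\|_*$.

We first prove (5.2) for $M$, with $\sigma_L$ in place of $\sigma$. Under almost every conditional law given $\mathcal F_0$, the process $M$ is a martingale with bounded increments, and $n^{-1}\sum_{l\le n}\mathbb E(d_l^2\mid\mathcal F_{l-1})\to\sigma_L^2$ almost surely. The martingale invariance principle (Billingsley 1999, Section 18) thus applies under these laws. Since $N$ is $\mathcal F_0$-measurable and $N\ge m$, the process $(M_{[Nt]}/\sqrt N)_{0\le t\le2}$ converges in law to $\sigma_L$ times Brownian motion. Together with (5.1), this gives the first and third limits.

For the second, let $r(n)$ be the largest $R_i$ not exceeding $n-1$. Then
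$$\sum_{i=1}^m(M_{R_i}-M_{R_{i-1}})^2=\sum_{n=1}^{R_m}d_n^2+2\sum_{n=1}^{R_m}d_n\,(M_{n-1}-M_{r(n)}).$$
The first sum on the right, divided by $N$, tends to $\sigma_L^2$ by the ergodic theorem. Fix $\epsilon>0$. By the invariance principle and (5.1), with probability tending to one $R_m\le2N$ and all the predictable factors $M_{n-1}-M_{r(n)}$ are at most $\epsilon\sqrt N$ in absolute value. Truncate these factors at that level and stop at time $2N$. The second sum becomes a martingale sum with conditional variance at most $2\epsilon^2\|d_1\|_\infty^2N^2$. Since $\epsilon$ is arbitrary, the second sum is $o_P(N)$.

Now consider the other two terms of (5.3). The middle one changes $S_{R_m}$, $(\sum Z_i^2)^{1/2}$ and $\max|Z_i|$ by at most $2\|F\|_\infty\sqrt m$, which is $o_P(\sqrt N)$ by (5.1). To the last one apply Lemma 3.4, once with the stopping times $\min(R_i,2N)$ and once with the single stopping time $\min(R_m,2N)$. On the event $\{R_m\le2N\}$, it changes each of the three quantities, divided by $\sqrt N$, by a variable of expectation at most $C\|g_L\|_*$. Letting $L\to\infty$ proves (5.2).

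Finally $\hat Z_i=Z_i-S_{R_m}D_i/R_m$, and
$$\sum_{i=1}^m\Big(\frac{S_{R_m}D_i}{R_m}\Big)^2\le S_{R_m}^2\,\frac{\max_iD_i}{R_m}=o_P(N).$$
So $V^2/R_m\to\sigma^2$ and $\max|\hat Z_i|/V\to0$ in probability, and $T=S_{R_m}/V$ converges in law to $\mathcal N(0,1)$. Given the chain, the $\hat Z_{I_l}$ are independent and centered, with variance $V^2/m$. The Berry–Esseen theorem gives
$$\sup_x|\mathbb P^*(T^*\le x)-\Phi(x)|\le C\,V^{-3}\sum_{i=1}^m|\hat Z_i|^3\le C\max_i|\hat Z_i|/V .$$
All three terms of $\Delta$ therefore tend to zero. ∎

We saw in Section 2 that $h>0$, so Theorem 2.2 applies. Part (a) of Theorem 2.1 follows at once from Lemma 5.1.

The lemma also shows that for every $\epsilon>0$ there is $\eta>0$ such that $\Delta(k,m)\le\epsilon$ whenever $k,m\ge1/\eta$ and $\mathbb E\min(\Lambda(k,m),1)\le\eta$. Since $\Delta\le3$, part (b) follows from Theorem 2.2(b). ∎

## 6. Proofs of Theorems 2.3 and 2.4.

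In both examples $X_n=(\zeta_n,Y_n)$ and $f(X_n)=\zeta_n$, where the $\zeta_n$ are independent fair signs and $Y_n\in\{0,1\}$. Let $\omega$ be a uniformly distributed 2-adic integer, independent of $\zeta$. For a power of two $b$, a *$b$-interval* is a set of $b$ consecutive integers whose first element $n$ satisfies $\omega+n\equiv0\pmod b$. The chain will be a factor of the product of the Bernoulli shift and the odometer $\omega\mapsto\omega+1$, and hence ergodic.

We build $Y$ in stages, starting from $Y^{(0)}\equiv0$ and $b_0=N_0=2$. At stage $j$ we choose a power of two $b=b_j$ and call the $b$-intervals *cells*. Each cell receives a binary *label* $(d_1,\dots,d_l)$. We obtain $Y^{(j)}$ from $Y^{(j-1)}$ by overwriting the beginning of each cell with the *header*
$$0\,1^{b_{j-1}}\,0\,d_1\,0\,d_2\,0\cdots d_l\,0 .$$
The sequence $Y^{(j-1)}$ contains no run of $b_{j-1}$ ones. So if two windows of $Y^{(j)}$ of length $k\ge2b$ agree, then their positions agree modulo $b$, and their first complete cells have the same label.

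Each stage also has a horizon $N_j\ge N_{j-1}$. We always take $b_j$ so large that $N_{j-1}$ plus the length of the header is at most $2^{-j}b_j$. Then $Y^{(j)}$ converges almost surely to a sequence $Y$, and $Y=Y^{(j)}$ on $[1,N_j]$ with probability at least $1-2^{-j}$. All limits below are taken as $j\to\infty$, uniformly over the lengths $k$ attached to stage $j$.

**Proof of Theorem 2.3.** We may assume that $\rho_K$ is positive and nonincreasing. At stage $j$ put $K=2b$ and $r=\lceil2\rho_KK\rceil$, with $b$ so large that $r\le K$. Attach to this stage the lengths $K<k\le K+r$, and let $\mathcal B$ be the union of these sets over all stages. It has the required size.

A cell starting at $n$ has the 2-adic number $(\omega+n)/b$. Mark $r$ groups of $j$ consecutive binary digits of this number, one group for each $k$, so that exactly
$$n_k=k+\lceil\log m_k\rceil+2$$
unmarked digits lie below group $k$. Since $n_k$ is strictly increasing, the digit just above each group is unmarked. The label of the cell consists of its $rj$ marked digits. The header has length $o(b)$ as $b\to\infty$ with $j$ fixed, so $b$ can be chosen as required.

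The sequence $Y^{(j)}$ is a function of $\omega$ and has period $b\,2^{n_{K+r}+rj}$. We take $N_j$ to be three times this period. In particular the period of $Y^{(j-1)}$ divides $b_j$, so $Y^{(j)}$ on a cell is determined by the label. As $Y$ depends only on $\omega$, the sign $\zeta_n$ is independent of $\mathcal F_{n-1}$.

Fix $k$, put $m=m_k$ and $\tau=b\,2^{n_k+(k-K-1)j}$, and call the $\tau$-intervals *stretches*. Group $k$ changes from each stretch to the next and repeats with period $2^j$. Labels are constant on runs of at least $2^K$ cells. So with probability tending to one the window $[1,k]$ meets only cells with a single label $d$, and $Y=Y^{(j)}$ on $[1,N_j]$. Assume this.

Assign each return to the first complete cell of its window, which must have label $d$. A stretch containing cells with label $d$ contains exactly $2^{n_k}$ of them. All but a vanishing proportion of these correspond to an occurrence of $Y_1^k$. Given $\omega$, each such occurrence is a return with probability $2^{-k}$. Note that $4m\le2^{n_k-k}<8m$.

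Consider the number of the cell containing time 1. With probability $1/32$, the four highest unmarked digits below group $k$ equal 1 and the digit just above group $k$ equals 0. This has two consequences.

First, at most $2^{n_k}/16$ further cells with label $d$ remain in the initial stretch. The expected number of returns assigned to them is less than $m/2$. With probability at least $1/2$ there are fewer than $m$ such returns.

Second, the next stretch containing the label $d$ comes exactly $2^j$ stretches later. Let $t_0\ge(2^j-1)\tau$ be its starting time, a function of $\omega$. The events that its occurrences of $Y_1^k$ are returns are pairwise independent. Indeed, two windows of signs coincide with probability $2^{-k}$ even if they overlap, and both are independent of $\zeta_1^k$. By Chebyshev's inequality this stretch carries at least $m$ returns with probability tending to one.

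We thus have an event of probability at least $1/64-o(1)$ on which $R_0,\dots,R_m$ all lie in $[0,\tau]\cup[t_0-b,t_0+\tau]$, with $R_m$ in the second interval. We work on this event. One block joins the two intervals, and we call the others *short*.

By Kolmogorov's inequality $S_{R_m}=S_{t_0}+O_P(\sqrt\tau)$. As $t_0/\tau\to\infty$, we get $|S_{R_m}|/\sqrt\tau\to\infty$ in probability and $\hat\mu=O_P(t_0^{-1/2})$. The same inequality shows that the sum of $Z_i=S_{R_i}-S_{R_{i-1}}$ over the short blocks is $O_P(\sqrt\tau)$.

Given $\omega$, the $R_i+k$ are stopping times for the signs, and $Z_i=S_{R_i+k}-S_{R_{i-1}+k}$. Truncate these times to each of the two intervals, translated by $k$. Orthogonality of martingale increments then shows that the sum of $Z_i^2$ over the short blocks is $O_P(\tau)$.

The short blocks have total length at most $3\tau$. Centering them therefore changes these sums, in absolute value and in Euclidean norm respectively, by at most $3\tau|\hat\mu|=o_P(\sqrt\tau)$. Since $\sum_{i\le m}\hat Z_i=0$, the remaining block also satisfies $\hat Z_i=O_P(\sqrt\tau)$. Hence $V=O_P(\sqrt\tau)$, and $|T|\to\infty$ in probability on our event. ∎

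**Proof of Theorem 2.4.** Let $\kappa=\alpha\log e$, so that $m=[2^{\kappa k}]$. At stage $j$ put $K=jb$, $\tau=2^K$ and $N_j=\lceil\tau^{\kappa+4}\rceil$. Call the $\tau$-intervals stretches. The label of a cell is 1 if the sum of the signs over its stretch is positive, and 0 otherwise. Attach to stage $j$ the lengths $k$ with
$$(1+\kappa/3)k\le K\le(1+2\kappa/3)k .$$
The union of these sets has positive upper density, and $b=o(k)$.

The stretches of earlier stages are contained in cells of stage $j$. So $Y^{(j)}$ on a cell is determined by its label and by the signs in that cell.

Each of the following events has probability tending to one.

1. The window $[1,k]$ lies in one stretch, with label $d$ say, and $Y=Y^{(j)}$ on $[1,N_j]$.
2. We have $2^{\kappa k/4}\tau\le R_m\le N_j/\tau$.
3. Every interval of length $\tau/k^2$ in $[3k,N_j]$ contains a multiple $n$ of $b$ such that $\zeta_{n+l}=\zeta_l$ for $-b<l\le k+b$.
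4. The sum of the signs over every interval $I\subset[1,N_j]$ is at most $k^{3/4}|I|^{1/2}$ in absolute value.
5. No $k^2$ consecutive stretches in $[1,N_j]$ have the same label.

For event 2, the expected number of returns up to time $t$ is at most $t2^{-k}$. So $R_m\ge m2^k/k$ with probability tending to one. Kac's lemma gives $\mathbb ER_m\le m4^k$, which yields the upper bound.

For event 3, each interval offers at least $[\tau/(2k^3)]$ conditionally independent trials, with success probability $2^{-k-2b}$. The expected number of successes exceeds $2^{\kappa k/4}$, and a union bound applies because $\log N_j=O(k)$. Event 4 follows from Hoeffding's inequality and a union bound, and event 5 from the independence of the labels of distinct stretches.

Assume that all five events occur. The window of a return cannot lie inside a run of stretches with label $1-d$. By event 3, every stretch with label $d$ in $[3k,N_j]$ contains returns within $2\tau/k^2$ of both its ends.

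Consider the maximal runs of stretches with label $1-d$ in $[0,R_m]$, discarding the first and the last. Each run coincides with one block, up to pieces of length at most $2\tau/k^2$ at its ends, and distinct runs give distinct blocks. By event 4 these pieces contribute $o(\sqrt\tau)$ to the block sum. By events 2, 4 and 5, the centering of such a block is at most $k^{3/4}R_m^{-1/2}\cdot2k^2\tau=o(\sqrt\tau)$. So its $\hat Z_i$ equals the sum of the signs over the run up to $o(\sqrt\tau)$, uniformly over the runs.

In the limit, the number $G$ of stretches in a run is geometric, with $\mathbb EG=2$ and $\mathbb EG(G-1)=4$. The sums over its stretches have a common sign, and their absolute values divided by $\sqrt\tau$ are independent copies of $|\mathcal N(0,1)|$. The mean square of the sum over a run is therefore $(2+8/\pi+o(1))\tau$. A run and the following run of the other label have mean total length $(4+o(1))\tau$.

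These pairs of runs are independent, and their normalized lengths and sums have uniformly bounded fourth moments. By the Hájek–Rényi inequality the law of large numbers holds simultaneously at all horizons beyond a large number of pairs, uniformly in $j$ and for both values of $d$. Since $R_m/\tau\to\infty$, we conclude that
$$\frac{V^2}{R_m}\ge\frac12+\frac2\pi-o_P(1).$$
As $1/2+2/\pi>1.13$, the theorem follows. ∎
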